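# The error bound condition and the complexity of the gradient projection algorithm: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an error bound of power $\alpha$, with no separation of stationary values, improves the estimate $O(\varepsilon^{-2})$ for the number of steps that the gradient projection algorithm with a small constant step size needs to reach an $\varepsilon$-stationary point on a compact manifold. Estimates may depend on the dimension, the constants of the error bound and of proximal smoothness, and bounds for the function and for $k+1$ derivatives of it and of the metric projection, but not on the diameter. The answer changes at $\alpha_k=k/(3k-2)$. For $\alpha\le\alpha_k$ we construct real-analytic functions on ten-dimensional flat tori, with all these parameters fixed, that require order $\varepsilon^{-2}$ steps. The tori have diameter of order $1/\varepsilon$; on one fixed torus the construction gives order $\varepsilon^{-1}$. For $\alpha>\alpha_k$, order $\varepsilon^{\beta-2}\ln^C(1/\varepsilon)$ steps suffice, where $\beta=\min\{3\alpha,1+\alpha\}>1$. This rests on a refinement of the quantitative Sard theorem.

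**Keywords:** error bound condition, gradient projection algorithm, lower complexity bound, real-analytic function, quantitative Sard theorem

## Introduction

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B_r(a)$ for a closed ball, $\varrho_A$ for the distance to a set $A$, and $P_A$ for the metric projection. Let $S\subset\mathbb R^n$ be a compact smooth manifold without boundary, with tangent subspaces $T_x$. For the problem $\min_S f$ put
$$F(x)=P_{T_x}f'(x),\qquad \Omega=\{x\in S:F(x)=0\}.$$
The *gradient projection algorithm* (GPA) is
$$x_{j+1}=P_S(x_j-tF(x_j)),\tag{1}$$
and the *error bound condition* with power $\alpha\in(0,1]$ is
$$\varrho_\Omega(x)\le\mu\|F(x)\|^\alpha\quad\forall x\in S.\tag{2}$$
Let $\mathcal N(\varepsilon)$ be the number of indices $j$ with $\|F(x_j)\|>\varepsilon$. For small $t$, the decrease of $f$ gives $\mathcal N(\varepsilon)=O(\varepsilon^{-2})$ without using (2).

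For real-analytic problems, Balashov [1] derived from (2) the Lezanski–Polyak–Lojasiewicz inequality with power $2\alpha$. Its constant is explicit in $\mu$, Lipschitz constants and the constant of proximal smoothness. For $\alpha<1$ it yields $\mathcal N(\varepsilon)=O(\varepsilon^{2\alpha-2})$. He assumes, however, that every point of the initial sublevel set has a global minimizer as a nearest stationary point.

Hypotheses of this kind go back to the separation of isocost surfaces of Luo and Tseng [2]. They are also used in [3] and, for general gauges, in [4]. The case $\alpha=1$ near minimizers is studied in [5]. As for lower bounds, steepest descent can need almost $\varepsilon^{-2}$ steps when (2) is not imposed [6], and sharp bounds under power-type Polyak–Lojasiewicz conditions are given in [7].

We determine when an explicit estimate better than $O(\varepsilon^{-2})$ survives without any separation hypothesis. For an integer $k\ge1$ and $M\ge1$, let $\mathcal P_k(\alpha,M)$ be the class of pairs $(S,f)$ such that:

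- $S$ is proximally smooth with constant $1/M$, that is, $P_S$ is single-valued on $U=\{x:\varrho_S(x)<1/M\}$;
- on $U$, the derivatives of $P_S$ of orders $1,\dots,k+1$ and of $f$ of orders $0,\dots,k+1$ are continuous and bounded by $M$;
- (2) holds with $\mu=M$.

Put
$$\alpha_k=\frac{k}{3k-2},\qquad\text{so that}\quad \alpha_1=1,\ \ \alpha_2=\tfrac12,\ \ \alpha_3=\tfrac37,\ \dots$$

Theorem 1 shows that for $\alpha\le\alpha_k$, $n=20$ and large $M$, the worst case over this class has order $\varepsilon^{-2}$, even for real-analytic pairs. The Lipschitz constants used in [1] correspond to $k=1$, so with them alone the separation hypothesis cannot be dropped, even for $\alpha=1$. Theorem 3 shows that for $\alpha>\alpha_k$ and small $t$, the exponent $2$ falls below $1$.

## 1. Auxiliary facts

We use two published results.

**Proposition 1** (Yomdin [8]). *Let $Q$ be a real polynomial and $\theta>0$. The values of $Q$ at the points of the unit ball where $\|Q'\|\le\theta$ can be covered by $C$ intervals of length $\theta$. Here $C$ depends only on the degree and the number of variables.*

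**Proposition 2** (Cartan's Theorems A and B [9]). *A coherent analytic sheaf on a compact real-analytic submanifold of $\mathbb R^n$ is generated by its global sections, and its first cohomology vanishes.*

The following consequence is standard.

**Lemma 1.** *Let $S$ be a product of circles, $Y\subset S$ a compact real-analytic submanifold, and let $f_0\in C^\infty(S)$ be analytic near $Y$. For every $\zeta>0$ there is a real-analytic $f$ on $S$ with $\|f-f_0\|_{C^{k+1}}\le\zeta$ and $\|\nabla(f-f_0)\|\le\zeta\varrho_Y^3$.*

**Proof.** Let $\mathcal I$ be the ideal sheaf of $Y$. By Proposition 2 there are an analytic $f_1$ on $S$ with $f_0-f_1\in\mathcal I^4$ near $Y$, and finitely many global generators $s_j$ of $\mathcal I^4$. A partition of unity gives $f_0=f_1+\sum\varphi_js_j$ with smooth $\varphi_j$. Replace the $\varphi_j$ by close trigonometric polynomials. □

**Lemma 2.** *There are $t_0,C>0$, depending only on $n,k,M$, such that for $(S,f)\in\mathcal P_k(\alpha,M)$ and $t\le t_0$*
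$$f(x_j)-f(x_{j+1})\ge\tfrac t2\|F(x_j)\|^2,\qquad\|x_{j+1}-x_j\|\le2t\|F(x_j)\|.\tag{3}$$
*If $k\ge2$, then for all $x\in S$ and $a\in\Omega$*
$$|f(x)-f(a)|\le C\big(\|x-a\|\,\|F(x)\|+\|x-a\|^3\big).\tag{4}$$

**Proof.** The gradient of $f\circ P_S$ on $S$ is $F$. Taylor's formula gives the first part of (3), and the definition of $P_S$ gives the second. If $\|x-a\|<1/M$, apply the trapezoid rule to the derivative of $f\circ P_S$ along $[a,x]$ to get (4). Otherwise (4) follows from $|f|\le M$. □

## 2. The lower bound for the GPA

Let $S_N\subset\mathbb R^{20}$ be the product of a circle of radius $N$ and nine unit circles.

**Theorem 1.** *For every $k\ge1$ there are $M,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every integer $N\in[1,1/\varepsilon]$ there are a function $f$, real-analytic near $S_N$, and a point $x_0\in S_N$ such that $(S_N,f)\in\mathcal P_k(\alpha,M)$ for all $\alpha\le\alpha_k$, and for every $t\in(0,1]$*
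$$\|F(x_j)\|>\varepsilon\qquad\text{for all }j\le\frac{N}{3t\varepsilon}.$$

The iterates will descend a long, shallow valley. Beside it lie short closed curves of stationary points, at successively lower levels. These curves provide the error bound but never stop the algorithm.

**Proof.** Use arc-length coordinates $y\in\mathbb R/2\pi N\mathbb Z$ and $z\in(\mathbb R/2\pi\mathbb Z)^9$. Then $F$ is the ordinary gradient, and (1) becomes
$$y^+=y-N\arctan(t\,\partial_yf/N),\qquad z_i^+=z_i-\arctan(t\,\partial_{z_i}f).$$
It suffices to construct $f$ on $S_N$ and extend it as $f\circ P_{S_N}$. Since $F$ will be bounded, it suffices to treat $\alpha=\alpha_k$. The constants $C,c>0$ depend only on $k$. First let $k\ge2$, and put $p=1/\alpha_k=3-2/k\in[2,3)$.

*Step 1: functions on a long circle.* Let $\delta<1/10$ be a small absolute constant, fixed in Step 2. For every large $T$ we choose smooth functions $\psi,b_1,b_2$ and trigonometric polynomials $q_1,q_2$ of $w\in\mathbb R/T\mathbb Z$, with $\psi(0)=0$. The functions $\psi',b_i,q_i$ are to be bounded in $C^{k+1}$ uniformly in $T$, and:

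- (a) $-15<q_i<1$, $|q_i'|<1/20$, $|q_i|+|q_i'|>c$, and $\max\{q_1,q_2\}>0$;
- (b) $|\psi'|<2$ everywhere, and $|\psi'|>1$ wherever $q_2\ge-13$;
- (c) on some arc of length $T/3$ we have $\psi'<0$ and $|q_1|,|q_2|<\delta$;
- (d) $\psi+b_i$ is locally constant near the set $\{q_i\ge0\}$.

To obtain them, take two long arcs, mirror images of each other, with $\psi'=\mp3/2$ and $q_{1,2}=\frac\delta4(1\pm2\cos w)$. Join the arcs symmetrically by two pieces of bounded length on which $q_1>0>q_2$. On each piece, $q_2$ slowly falls to $-14$ and returns, and $\psi'$ changes sign while $q_2=-14$. Then approximate the $q_i$ by trigonometric polynomials; (a)–(c) persist.

The components of $\{q_i\ge0\}$ have bounded lengths, and the gaps between them are bounded below. Near each component put $b_i=\psi(w_0)-\psi$, with $w_0$ in that component, and cut off in the gaps. This gives (d).

Finally, let $\tilde b_i$ be trigonometric polynomials close to $b_i$ in $C^{k+1}$. The accuracy may depend on $\varepsilon$ and on everything else below.

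*Step 2: a cubic polynomial.* Let $K$ be large. In this step $o(1)$ refers to $K\to\infty$, and $C$ does not depend on $K$. Define $a_i(w)$ by $\frac43Ka_i^3=\frac43K+\tilde b_i$, so that $a_i-1$ and $a_i'$ are $O(1/K)$. For $Z=(\xi,\eta,u,\omega,v)\in(\mathbb R^2)^4\times\mathbb R$ put
$$s=\xi_1\xi_2+a_1a_2,\qquad\phi_i=q_i+8(\xi_i+a_i)-6s,$$
$$\begin{aligned}\Phi(w,Z)={}&K\sum_{i=1}^2\Big[\frac{\xi_i^3}3-a_i^2\xi_i+\frac23a_i^3+\eta_i(\xi_i^2-a_i^2)+v\eta_i^2\Big]\\&+\frac{v^3}3+v(\|u\|^2-3s)+\sum_{i=1}^2u_i(\omega_i^2-\phi_i).\end{aligned}$$
Let $\Phi_j$ be the part of degree $j$ in $Z$. It is essential that $\Phi_2$ and $\Phi_3$ do not depend on $w$.

Put $e=\|\nabla_Z\Phi\|$ and $W=v^2+\|u\|^2+K\|\eta\|^2$. The derivatives in $\eta_i$, $v$ and $u_i$ give
$$|\xi_i^2-a_i^2|\le\frac{e+W}{\sqrt K},\qquad|W-3s|\le e,\qquad|\omega_i^2-\phi_i|\le e+W.\tag{5}$$
At a stationary point of $\Phi_3$, the same derivatives give $\xi_i^2\le W/\sqrt K$ and $W=3\xi_1\xi_2$. Hence $W=0$, $\xi=0$ and then $\omega=0$. By homogeneity, $\nabla\Phi_3(Z)\neq0$ for $Z\neq0$.

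Suppose that $e\le1$. By (5), $W\le C+3W/\sqrt K$, so $W\le C$. Consequently $Z$ lies in a fixed ball, and
$$|\xi_i|=a_i+O(K^{-1/2}),\quad \eta=O(K^{-1/2}),\quad W\le7+o(1),\quad\phi_i\ge-8-o(1).$$
Both $\xi_i$ cannot be negative, since then $\phi_i=q_i-12+o(1)$. Two types of points remain.

*Type $0$: $\xi_1,\xi_2>0$.* Here $\phi_2=q_2+4+o(1)$, so $q_2>-13$. Also
$$\partial_{a_i}\Phi=2Ka_i(a_i-\xi_i-\eta_i)+O(1)=O(\sqrt K),\qquad\partial_{q_i}\Phi=-u_i,$$
and $|u_1|+|u_2|<4$. By (a) and (b),
$$|\partial_w\Phi|<1/4,\qquad 1<|\psi'|<2.\tag{6}$$

*Type $i\in\{1,2\}$: $\xi_i<0<\xi_{i'}$, where $i'=3-i$.* Here $|s|\le C(e+W)/\sqrt K$, so (5) gives $W\le2e$ and then
$$W+|\xi_i+a_i|+|\xi_{i'}-a_{i'}|+|\omega_i^2-q_i|+|\omega_{i'}^2-q_{i'}-16a_{i'}|\le Ce.\tag{7}$$

Let $Y_i$ be the set of $(w,Z)$ where the left side of (7) vanishes. By (a), the zeros of $q_i$ are simple and $q_{i'}+16a_{i'}\ge1/2$. So $Y_i$ is a compact real-analytic curve lying over $\{q_i\ge0\}$. Direct substitution shows that on $Y_i$
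$$\nabla_Z\Phi=0,\qquad\Phi=\tfrac43K+\tilde b_i.\tag{8}$$

To find the valley, substitute $\xi=a+K^{-1/2}\hat\xi$ and $\eta=K^{-1/2}\hat\eta$. Up to $o(1)$ in the coefficients, $\Phi$ becomes
$$\sum_i(\hat\xi_i^2+2\hat\xi_i\hat\eta_i+v\hat\eta_i^2)+\frac{v^3}3+v(\|u\|^2-6)+\sum_iu_i(\omega_i^2-4-q_i).$$
For $q=0$, the point $\hat\xi=\hat\eta=\omega=0$, $u=(1,1)$, $v=2$ is stationary with positive definite Hessian. Fix $\delta$ small and then $K$ large. By the implicit function theorem, over the arc (c) the function $\Phi(w,\cdot)$ has a uniformly nondegenerate local minimizer $Z_*(w)$ of type $0$, with $\|Z_*'\|$ bounded. From now on constants may depend on $K$.

*Step 3: the function on the torus.* Choose compactly supported smooth $\chi_i(Z)$, $i=1,2$, equal to $1$ near all points of type $i$ and to $0$ near all points of the other types. Put
$$G=\psi+\Phi+E,\qquad E=\sum_i\chi_i(Z)(b_i-\tilde b_i).$$
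The term $E$ is as small as we wish. By (d), near each component of $Y_i$ we have $G=\Phi-\tilde b_i+\mathrm{const}$, which is analytic. By (8), $G$ is constant on this component and $\nabla_ZG=0$ there. Hence $\partial_wG=0$ there as well, first where $q_i>0$ and then by continuity.

Let $\kappa>0$ be a small constant. Define $\ell$, $d$, $T$ and the change of variables by
$$d=\kappa\ell^{k/2},\qquad d^3/\ell=2\varepsilon,\qquad T=2\pi N/\ell,\qquad w=y/\ell,\qquad Z=z/d.$$
Then $c\varepsilon\le d^p\le C\varepsilon$.

Fix a smooth function $H(y,z)$, $2\pi$-periodic in every variable, that equals $\Phi_3(z)$ for $\|z\|\le2$ and has only nondegenerate stationary points with $z\ne0$. It exists by the density of Morse functions, since $\nabla\Phi_3\ne0$ on the sphere $\|z\|=2$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$f_0=H(y,z)+d^3\big[\psi(w)+\Phi_0(w)+\chi(\|z\|/\ell)\Phi_1(w,Z)+\chi(\|z\|)\Phi_2(Z)+E\big].$$
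For $\|z\|\le\ell$ we have $f_0=d^3G$.

The derivatives of order $j\in[1,k+1]$ of the terms with $\psi$, $\Phi_0$ and $\Phi_1$ are $O(d^2\ell^{1-j})=O(\ell^{k+1-j})$. Those of the term with $\Phi_2$ are $O(d)$. Also $|d^3\psi|\le4\pi N\varepsilon\le 4\pi$. Thus $\|f_0\|_{C^{k+1}}\le C$.

*Step 4: the error bound.* Let $Y\subset S_N$ correspond to $Y_1\cup Y_2$. It consists of stationary points of $f_0$. Since $\max q_i>0$, it has a point over every $y$, so $\varrho_Y\le\|z\|+Cd$. We claim that
$$\|\nabla f_0\|\ge c\varrho_Y^p\qquad\text{for }\|z\|\le1.\tag{9}$$

If $Ad\le\|z\|\le1$, with $A$ a large constant, then
$$\|\nabla_zf_0\|\ge c\|z\|^2-C(d\|z\|+d^2)\ge c\|z\|^2/2,$$
and (9) holds. Take $\kappa\le1/A$. In the remaining region $f_0=d^3G$ and $\varrho_Y\le Cd$. Fix a small $e_0<1/2$. If $\|\nabla_ZG\|\ge e_0$, then $\|\nabla f_0\|\ge e_0d^2$, which suffices.

Otherwise the point has a type, $\nabla_ZE=0$, and $\|\nabla_zf_0\|=d^2e$. For type $0$, (6) gives $|\partial_yf_0|>3\varepsilon/2\ge cd^p$, which suffices.

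For type $i$, (7) gives $q_i(w)\ge-Ce$. By (a) there is $w'$ with $|w'-w|\le Ce$ and $q_i(w')\ge0$. By (7) again, $Y_i$ contains a point $(w',Z')$ with $\|Z'-Z\|\le C\sqrt e$. Combining this with $\varrho_Y\le Cd$, we get
$$\varrho_Y\le C\big(d\sqrt e+\min\{\ell e,d\}\big).$$
Now $(d\sqrt e)^p\le d^2e$. Moreover, since $d^p\le Cd^3/\ell$,
$$\min\{\ell e,d\}^p\le\ell e\,d^{p-1}\le Cd^2e.$$
This proves (9).

Let $f$ be given by Lemma 1, with $\zeta$ very small depending on $\varepsilon$. Since $p<3$ and $\varrho_Y\le C$, inequality (9) holds for $f$, and $Y$ remains stationary.

For $\|z\|\ge1$, the first and second derivatives of $f-H$ are $O(d)$. So for small $\varepsilon$, each of the nondegenerate stationary points of $H$ has a stationary point of $f$ next to it. In a neighbourhood of fixed size we have $\|\nabla f\|\ge c\varrho_\Omega$, and outside these neighbourhoods $\|\nabla f\|\ge c$. Since $\varrho_\Omega\le C$ everywhere, (2) holds with $\alpha=\alpha_k$ and $\mu=C$.

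*Step 5: the iterates.* Over the arc (c), consider the tube $\|z-z_*(y)\|\le\tau d$, where $z_*=dZ_*$ and $\tau$ is a small constant independent of $\kappa$. In the tube the points have type $0$, so (6) gives
$$\varepsilon<-\partial_yf<5\varepsilon.$$
With constants independent of $\kappa$, we also have
$$(\nabla_zf_0,z-z_*)\ge cd\|z-z_*\|^2,\qquad\|\nabla_zf_0\|\le Cd\|z-z_*\|.$$
For small $d$ and $\zeta$, one step from a point of the tube therefore gives
$$\|z^+-z_*(y)\|\le\tau d-c\tau td^2.$$
During this step $y$ increases by at most $5t\varepsilon$, and $z_*$ moves by at most $Ct\varepsilon d/\ell\le C\kappa^2td^2$. Fix $\kappa$ so that $C\kappa^2<c\tau$. Then the iterates stay in the tube as long as $y$ stays in the arc.

The arc has length $2\pi N/3$. Start at its beginning, with $z=z_*$. Since $2\pi/15>1/3$, the theorem follows for $k\ge2$.

*The case $k=1$.* Choose $H$ as above, with $\|z\|^2/2$ in place of $\Phi_3$. Put $\ell=2\varepsilon/\kappa$ and $T=2\pi N/\ell$. Let $\psi$ have slope $\pm1$ outside two opposite unit arcs. On each of these arcs it has a fixed profile with a single, nondegenerate, stationary point.

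Along the linear parts place disjoint boxes $[j,j+1]\times\{1\le\|Z\|\le2\}$ with bounded gaps. Inside each box add to $\kappa\psi(w)+\|Z\|^2/2$ a compactly supported function that turns it into a Morse function with at least one stationary point in the box. Use the same added function for all boxes with the same slope, and let $D$ be the sum of the additions.

The resulting function has bounded second derivatives and uniformly nondegenerate stationary points. It satisfies (2) with $\alpha=1$ uniformly in $T$. These properties are invariant under the scaling in
$$f_0=H+\ell^2\big[\kappa\psi(y/\ell)+D(y/\ell,z/\ell)\big],$$
so they hold for $f_0$ when $\|z\|\le1$. For $\|z\|\ge1$, the first two derivatives of $f_0-H$ are $O(\kappa)$, and for small $\kappa$ we argue as in Step 4.

In the tube $\|z\|\le\ell/2$ over the descending linear part, $\partial_yf_0=-2\varepsilon$ and $\nabla_zf_0=z$. Let $f$ be a trigonometric polynomial sufficiently close to $f_0$ in $C^2$. It retains the error bound, by nondegeneracy, and its iterates stay in this tube. We conclude as in Step 5. □

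## 3. Stationary values and the upper bound

In this section $(S,f)\in\mathcal P_k(\alpha,M)$, $k\ge2$ and $p=1/\alpha$. Constants depend only on $n,k,\alpha,M,t$ and the auxiliary exponents.

By Taylor's formula and Proposition 1, the stationary values in a ball of radius $r$ lie in boundedly many intervals of length $r^{k+1}$ [8]. For $k\ge3$ this is too weak to reach $\alpha_k$. We show that the error bound improves it when $\alpha>(k+1)/(4k-2)$.

**Theorem 2.** *Let $\gamma=3$, or let $\gamma>3$ and $\gamma(p-1)<3(k-1)$. Then for every ball $B$ of radius $r$, the set $f(\Omega\cap B)$ can be covered by $C$ intervals of length $r^\gamma$.*

An *$h$-chain* is a finite sequence in $\Omega$ whose steps have length at most $h$.

**Lemma 3.** *Let $\frac{p-1}{k-1}<\sigma<1$ and $0<p\nu\le\sigma(k-1)-p+1$. For all small $h$ and every ball of radius $h^\sigma$, there are at most $C$ points such that each point of $\Omega$ in the ball is joined to one of them by an $h$-chain with at most $Ch^{\sigma-1-\nu}$ steps.*

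**Proof.** The map $V(x)=(F(P_Sx),x-P_Sx)$ is bounded in $C^k(U)$ and vanishes exactly on $\Omega$. By (2), $\|V\|\ge c\varrho_\Omega^p$.

Put $\theta=h^\nu$. Call two points *$r$-linked* if they are joined by an $h$-chain with at most $1+48(n+1)r/(\theta h)$ steps. Let $m(r)$ be the largest number of points of $\Omega$ in a ball of radius $r$ no two of which are $r$-linked. It is finite, and $m(r)\le1$ for $r\le h/2$. We show that
$$m(r)\le Cm(\sqrt\theta\,r)\qquad\text{for }h/2<r\le h^\sigma.\tag{10}$$
At most $\lceil2/\nu\rceil$ applications of (10) give $m(h^\sigma)\le C$. A maximal family of unlinked points then proves the lemma.

Take a ball $B_r(0)$ that meets $\Omega$, and fix $w\in B_{2r}(0)$. Call $b\in\Omega\cap B_{3r}(w)$ *terminal for $w$* if
$$\|b'-w\|\ge\|b-w\|-\theta h\qquad\forall\, b'\in\Omega\cap B_h(b).$$

*Claim: the numbers $\|b-w\|^2$, for terminal $b$, lie in $C$ intervals of length $\theta r^2$.*

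For $x\in B_{h/2}(b)$, a nearest point of $\Omega$ lies in $B_h(b)$. Hence
$$\|x-w\|^2\ge\|b-w\|^2-6r(\theta h+\varrho_\Omega(x)).$$
Put $\Lambda=12c^{-1}r(\theta h)^{1-p}$. Treating the cases $\varrho_\Omega(x)\le\theta h$ and $\varrho_\Omega(x)>\theta h$ separately, we get
$$\|x-w\|^2+\tfrac12\Lambda\|V(x)\|\ge\|b-w\|^2-12\theta rh.\tag{11}$$
Minimize
$$\|x-w\|^2+\Lambda\|V(x)\|+50\theta rh^{-1}\|x-b\|^2$$
over $B_{h/2}(b)$. By (11), the values on the boundary exceed the value at $b$, so a minimizer $x$ is interior. Comparison with $b$, together with (11), gives
$$\Lambda\|V(x)\|\le48\theta r^2,\qquad\big|\|x-w\|^2-\|b-w\|^2\big|\le48\theta r^2.$$
The first-order condition gives a vector $\lambda$ with $\|\lambda\|\le1$ and
$$\|2(x-w)+\Lambda V'(x)^T\lambda\|\le50\theta r.$$

Let $Q$ be the Taylor polynomial of $V$ of degree $k-1$ at $0$. On $B_{6r}(0)$ we have $\|V-Q\|\le Cr^k$ and $\|V'-Q'\|\le Cr^{k-1}$. The choice of $\nu$ gives $\Lambda r^{k-1}\le C\theta r$. Therefore the polynomial
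$$(X,\lambda)\mapsto\|X-w/r\|^2+\Lambda r^{-2}(\lambda,Q(rX)),$$
which does not depend on $b$, has gradient $O(\theta)$ and value $\|b-w\|^2/r^2+O(\theta)$ at $(x/r,\lambda)$. The claim follows from Proposition 1.

Now take $m(r)$ pairwise unlinked points in $\Omega\cap B_r(0)$, and let $a$ be one of them. Let $A_l$ be the compact set of points reached from $a$ by $h$-chains with at most $l$ steps. For $w\in B_{2r}(0)$, the distances $\varrho_{A_l}(w)\in[0,3r]$ do not increase with $l$. So, apart from at most $3r/(\theta h)$ values of $l$, the points of $A_l$ nearest to $w$ are terminal for $w$.

Put $s=\sqrt\theta\,r$, and let $e_i$ be the coordinate vectors. Choose $l$ uniformly among the integers in $[0,12(n+1)r/(\theta h))$. Independently, choose $w$ uniformly in the cube of side $r/\sqrt n$ centred at $0$. With probability at least $3/4$, the points of $A_l$ nearest to each of $w,w+se_1,\dots,w+se_n$ are terminal for it.

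The function
$$\varphi(w)=\|w\|^2-\varrho_{A_l}(w)^2=\max_{b\in A_l}\big(2(w,b)-\|b\|^2\big)$$
is convex and $10r$-Lipschitz on $B_{2r}(0)$. If $b\in A_l$ is nearest to $w$, then $2b$ is a subgradient. With $D_i(w)=(\varphi(w+se_i)-\varphi(w))/s$, this gives
$$D_i(w-se_i)\le2b_i\le D_i(w).$$
Integration in $w_i$ shows that the mean of $D_i(w)-D_i(w-se_i)$ is at most $Cs$. By Markov's inequality, with probability at least $3/4$ we have $|2b_i-D_i(w)|\le Cs$ for all $i$.

Hence some pair $(w,l)$ satisfies both conditions for at least half of the points $a$. For these points, the claim and $\theta r^2=s^2$ show that each $D_i(w)$ lies in $C$ intervals of length $s$ that do not depend on $a$. So the corresponding points $b$ lie in $C$ balls of radius $s$.

No two of these points $b$ are $s$-linked. Otherwise, since $s\le r/2$, adding $2l$ steps would make the original points $r$-linked. This proves (10). □

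**Proof of Theorem 2.** Since $|f|\le M$, only small $r$ matter. The case $\gamma=3$ follows from (4). Otherwise choose $\sigma$ with $\frac{p-1}{k-1}<\sigma<3/\gamma$, and put $\Gamma=3/\sigma>\gamma$. It suffices to show that the assertion for an exponent $\gamma_0\in[3,\Gamma)$ implies it for $(\gamma_0+\Gamma)/2$.

Put $h=r^{1/\sigma}$ and $r'=r^{\Gamma/\gamma_0}\le r$. A chain from Lemma 3 has total length at most $Crh^{-\nu}$, so it lies in $Crh^{-\nu}/r'$ balls of radius $r'$. By assumption, the values of $f$ on the chain lie in $Crh^{-\nu}/r'$ intervals of length $(r')^{\gamma_0}=h^3$.

By (4), consecutive values differ by at most $Ch^3$. Hence the values at the two ends differ by at most
$$Ch^{3-\nu}r/r'=Cr^{\gamma_0+(\Gamma-\gamma_0)(1-1/\gamma_0)-\nu/\sigma}.$$
Since $1-1/\gamma_0\ge2/3$, the exponent is at least $(\gamma_0+\Gamma)/2$ for small $\nu$. Every point of $\Omega\cap B$ is joined by such a chain to one of $C$ points, and the assertion follows. □

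**Theorem 3.** *Let $k\ge2$, $\alpha_k<\alpha\le1$, $0<t\le t_0$ and $\beta=\min\{3\alpha,1+\alpha\}$. There is $C=C(n,k,\alpha,M,t)$ such that for all $(S,f)\in\mathcal P_k(\alpha,M)$, $x_0\in S$ and $\varepsilon\in(0,1]$*
$$\mathcal N(\varepsilon)\le C\varepsilon^{\beta-2}\ln^C(3/\varepsilon).$$

**Proof.** There is an exponent $\gamma$, admissible in Theorem 2, with
$$1/\beta+1/\gamma<1.\tag{12}$$
For $\alpha>1/2$ take $\gamma=3$. For $\alpha\le1/2$, the condition $\alpha>\alpha_k$ is equivalent to $\frac p3+\frac{p-1}{3(k-1)}<1$, and we take $\gamma$ slightly below $3(k-1)/(p-1)$.

Put $g_j=\|F(x_j)\|$. We use two facts for $\varepsilon\le1$.

- By (2) and (4), if $g_j\le\varepsilon$, there is $a_j\in\Omega$ with $\|x_j-a_j\|\le M\varepsilon^\alpha$ and $|f(x_j)-f(a_j)|\le C\varepsilon^\beta$.
- By (3), an interval of length $\varepsilon^\beta$ contains $f(x_j)$ for at most $C\varepsilon^{\beta-2}$ indices with $g_j>\varepsilon/2$.

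First we bound lengths through the set of near-stationary values, an idea familiar from Kurdyka's work [10]. Take a finite segment $x_i,\dots,x_l$, and put $L=\sum_{i\le j<l}g_j$ and $\Delta=f(x_i)-f(x_l)$. Let $r=\varepsilon^{\beta/\gamma}\ge\varepsilon^\alpha$. By (3), the points $a_j$ of this segment lie in $C(1+L/r)$ balls of radius $r$. Theorem 2 and the two facts give
$$\sum_{\varepsilon/2<g_j\le\varepsilon}g_j\le C\varepsilon^{\beta-1}+CL\varepsilon^{\beta-1-\beta/\gamma}.$$
Both exponents are positive by (12). Sum over $\varepsilon=2^{-m}\varepsilon_1$, $m\ge0$, and use (3) for the indices with $g_j>\varepsilon_1$:
$$L\le C\Delta/\varepsilon_1+C\varepsilon_1^{\beta-1}+CL\varepsilon_1^{\beta-1-\beta/\gamma}.$$
Take $\varepsilon_1=c\Delta^{1/\beta}$ with small $c$. Since $\Delta\le2M$, the last term is absorbed, and
$$L\le C\Delta^{1-1/\beta}.\tag{13}$$

Now let $\mathcal V=\{f(x_j):g_j\le\varepsilon\}$, and let $I$ be an interval of length $\Delta\ge\varepsilon^\beta$. The iterates with values in $I$ are consecutive. By (13), they lie in a ball of radius $C\Delta^{1-1/\beta}$. So do the corresponding points $a_j$, because $\varepsilon^\alpha\le\varepsilon^{\beta-1}\le\Delta^{1-1/\beta}$.

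By Theorem 2, $\mathcal V\cap I$ is then covered by $C$ intervals of length $\max\{\Delta^{\lambda},\varepsilon^\beta\}$, where $\lambda=\gamma(1-1/\beta)>1$. Start with a cover of $[-M,M]$ by intervals of length $1/2$, and repeat this refinement $O(1+\ln\ln(3/\varepsilon))$ times. We obtain a cover of $\mathcal V$ by $C\ln^C(3/\varepsilon)$ intervals of length $\varepsilon^\beta$.

Thus at most $C\varepsilon^{\beta-2}\ln^C(3/\varepsilon)$ indices satisfy $\varepsilon/2<g_j\le\varepsilon$. Sum this bound over the dyadic levels above $\varepsilon$. By (3), at most $C$ indices have $g_j>1$. □

Theorems 1 and 3 show that the worst-case exponent jumps at $\alpha_k$. For $k\ge2$, just above $\alpha_k$ it is at most $2-3\alpha<1$. At $\alpha_k$ it equals $2$, by the choice $N=\lfloor1/\varepsilon\rfloor$, and it is at least $1$ on the fixed torus $S_1$.

The bound $3k/2$ for $\gamma$ that Theorem 2 gives at $\alpha=\alpha_k$ is also sharp. A larger exponent would satisfy (12), and the proof of Theorem 3 would then contradict Theorem 1.

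We do not claim that the exponent in Theorem 3 is optimal for every $\alpha$, and we have not determined the exact order on a fixed manifold. Theorem 1 concerns the iteration (1), not arbitrary first-order methods.
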